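# THE VOLUME OF THE WEAK E-OPTIMAL SET IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^m$ be ordered by a closed convex pointed solid cone $K$, and let $E\subset K$ be an improvement set, not necessarily convex. For vector optimization problems that are bounded below, we ask how small the volume of the weak $E$-optimal part of the upper image can be. A problem with a single outcome gives the volume of $K\setminus E$. We prove that this is the minimum for every $E$ if and only if $K$ is simplicial. For such cones we also identify the minimizing problems, when the minimum is finite and positive. For arbitrary cones the volume is at least $1/m!$ times that of $K\setminus E$, and the best factor valid for all cones is $m^{-m+o(m)}$. If the problem is also convex, linear scalarization finds at least the fraction $1/m!$ of the volume, and this constant is sharp.

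*2020 Mathematics Subject Classification:* 90C29, 90C26, 52A40.

*Key words and phrases:* Improvement set, Weak $E$-optimal solution, Scalarization, Volume inequality, Simplicial cone, Vector optimization.

## 1. Introduction

Improvement sets were introduced by Chicco et al. [1] and extended to locally convex spaces by Gutiérrez, Jiménez and Novo [2]. Such a set $E$ specifies which gains are worth having, and an outcome is $E$-optimal when no such gain is available. Zhao, Yang and Peng [3] obtained scalarization, multiplier, saddle point and duality theorems for weak $E$-optimal solutions of set-valued problems. Their convexity hypothesis is near $E$-subconvexlikeness. Later work treats cones with empty interior [4] and existence without compactness [5].

These results are qualitative, and they leave two quantitative questions. First, a tolerance thickens the efficient frontier into a solid layer. Which problem has the layer of least volume? The obvious candidate is a problem with one outcome, whose layer is essentially $K\setminus E$. Second, the set $E$ in [3] need not be convex, and then even a linear problem can have weak $E$-optimal points that the scalarization of [3] misses. How much of the layer can be missed? We know of no earlier treatment of either question. Guarantees for weighted sums such as those in [6] concern approximation factors rather than volume.

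The closest results that we know lie outside optimization. Up to a null set, the layer is $A\setminus(A+E)$, where $A$ is the upper image. If $A$ and $E$ are both convex subsets of $K$ with complements of finite volume, the obvious candidate is optimal by the nonnegativity of mixed covolumes [7, 8]. Under the correspondence between free disposal sets and monomial ideals (see [9]), the first question resembles the comparison of the lengths $\ell(I/IJ)$ and $\ell(R/J)$, for a nonzero ideal $I$ and an ideal $J$ of finite colength. The inequality $\ell(I/IJ)\ge\ell(R/J)$ holds in equicharacteristic regular local rings, by Serre's theorem on partial Euler characteristics [10]. It also holds for integrally closed $J$ in complete local domains with algebraically closed residue field [11, Lemma 3.1]. Upper bounds are given in [12]. The inequalities in Theorems 4.1 and 3.1 below are continuous counterparts of these two facts, although our proofs use no algebra.

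We consider problems that are bounded below and improvement sets $E\subset K$. Section 3 gives a sharp lower bound for the volume found by scalarization and, for convex problems, the sharp bound for its share of the whole layer. Section 4 shows that the obvious candidate is optimal for simplicial cones, and settles the case of equality when $K\setminus E$ has finite positive volume. Section 5 shows that for every other cone it is beaten, for a suitable $E$, by a problem whose outcomes form a line segment. Section 6 shows that the worst loss in dimension $m$ is a factor $m^{-m+o(m)}$.

## 2. Preliminaries

Throughout, $K\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior, and $K^+$ is its positive dual cone. If $\nu\in\operatorname{int}K^+$, the sets $\{y\in K\mid\langle y,\nu\rangle\le R\}$ are compact. The cone $K$ is *simplicial* if it is generated by a basis of $\mathbb R^m$. Lebesgue measure is denoted by $|\cdot|$. A set $Q$ is *free disposal* if $Q+K=Q$. We write
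$$\iota_Q(\mu)=\inf_{y\in Q}\langle y,\mu\rangle .$$

**Definition 2.1.** [1, 2]. An *improvement set* is a nonempty free disposal set $E$ with $0\notin E$.

Let $\mathfrak T_\infty(K)$ be the family of improvement sets contained in $K$. For a positive integer $r$, let $\mathfrak T_r(K)$ consist of those which are unions of at most $r$ convex sets. For example, the rule "gain at least $\varepsilon>0$ in some criterion and lose in none" defines a member of $\mathfrak T_m(\mathbb R^m_+)$.

Consider the problem
$$\text{(VP)}\qquad \min F(x)\quad\text{s.t. }x\in C,$$
where $C\ne\varnothing$ and $F:C\rightrightarrows\mathbb R^m$ has nonempty values. Its *upper image* is
$$A=F(C)+K .$$
We call (VP) *bounded below* if $A\subset b+K$ for some $b\in\mathbb R^m$, and *convex* if $A$ is convex.

**Definition 2.2.** For an improvement set $E$, the *weak $E$-optimal set* of (VP) and its *supported part* are
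$$W_E(A)=\{y\in A\mid (y-\operatorname{int}E)\cap F(C)=\varnothing\},$$
$$W^s_E(A)=\{y\in A\mid \langle y,\mu\rangle\le\iota_A(\mu)+\iota_E(\mu)\text{ for some }\mu\in K^+\setminus\{0\}\}.$$

**Remark 2.1.** For the objective $F+K$, these are the values of the weak $E$-optimal points of [3, Definition 2.4] and of the scalar optimal points of [3, Definition 4.1], respectively. The objectives $F$ and $F+K$ have the same weak $E$-optimal solutions $x\in C$. Thus $W_E(A)$ consists of the targets that can be met but cannot be beaten by an element of $\operatorname{int}E$. Volume is measured in $A$ because $F(C)$ itself may be a null set.

**Lemma 2.1.** *The boundary of a free disposal set is a null set. Hence such sets are measurable, and two of them with the same closure differ by a null set.*

*Proof.* Let $Q$ be free disposal, $y\in\operatorname{cl}Q$ and $k\in\operatorname{int}K$. The neighborhood $y+k-\operatorname{int}K$ of $y$ contains some $q\in Q$, so $y+k\in q+\operatorname{int}K\subset\operatorname{int}Q$. Consequently, each line parallel to $k$ meets the boundary of $Q$ at most once. Fubini's theorem gives the result. ∎

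**Lemma 2.2.** *For every improvement set $E$ we have $W^s_E(A)\subset W_E(A)$ and*
$$|W_E(A)|=|A\setminus(A+E)|,\qquad |W^s_E(A)|=|A\setminus\operatorname{conv}(A+E)|.\tag{1}$$
*Neither quantity changes if $A$ is replaced by its closure.*

*Proof.* Since $\operatorname{int}E$ is free disposal, $W_E(A)=A\setminus(A+\operatorname{int}E)$. A linear functional that is bounded below on a nonempty free disposal set belongs to $K^+$. Therefore the separation theorem gives $W_E^s(A)=A\setminus\operatorname{int}\operatorname{conv}(A+E)$. The inclusion follows, because $A+\operatorname{int}E$ is an open subset of $A+E$.

As $E+\operatorname{int}K\subset\operatorname{int}E$, the free disposal sets $A+\operatorname{int}E$, $A+E$ and $\operatorname{cl}A+E$ have the same closure, and so do their convex hulls. Now apply Lemma 2.1. ∎

In particular, a problem with one outcome has
$$|W_E(A)|=|K\setminus E|,\qquad |W^s_E(A)|=|K\setminus\operatorname{conv}E|.$$

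**Example 2.1.** Let $K=\mathbb R^2_+$ and $E=\{y\in K\mid\max(y_1,y_2)\ge1\}$. Let $F(C)$ be the segment from $(R,0)$ to $(0,R)$, where $0\le R\le1$. Then $K\setminus A$ is a triangle of area $R^2/2$, and $K\setminus(A+E)$ consists of the unit square and two such triangles. Also, $\operatorname{conv}(A+E)=\{y\in K\mid y_1+y_2\ge R+1\}$. Hence
$$|W_E(A)|=1+\tfrac12R^2,\qquad |W_E^s(A)|=\tfrac12+R,\qquad |K\setminus E|=1 .$$

## 3. Scalarization Theorems

This section bounds the volume of the supported part from below, first in absolute terms and then relative to the whole weak $E$-optimal set.

**Theorem 3.1.** *Let $E$ be any improvement set and let (VP) be bounded below. Then*
$$|W^s_E(A)|\ge|K\setminus\operatorname{conv}E| .$$

*Proof.* By Lemma 2.1 and inner regularity, it suffices to show that $|W^s_E(A)|\ge|D|$ for every nonempty compact set $D\subset K\setminus\operatorname{cl}\operatorname{conv}E$.

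Strict separation and compactness give $\mu_1,\dots,\mu_n\in K^+\setminus\{0\}$ and $\varepsilon>0$ such that the functions
$$g_i(w)=\iota_E(\mu_i)-\langle w,\mu_i\rangle$$
are finite and satisfy $\max_ig_i\ge\varepsilon$ on $D$. Since (VP) is bounded below, there is a finite set $B\subset A$ with $\iota_B(\mu_i)\le\iota_A(\mu_i)+\varepsilon$ for all $i$. Let $a_i$ minimize $\langle\cdot,\mu_i\rangle$ on $B$.

Let $D_i$ be the set of $w\in D$ for which $i$ is the least index maximizing $j\mapsto g_j(w)$. These Borel sets partition $D$. If $w\in D_i$, then $y=w+a_i$ lies in $A$ and
$$\langle y,\mu_i\rangle\le(\iota_E(\mu_i)-\varepsilon)+(\iota_A(\mu_i)+\varepsilon).$$
So $y\in W_E^s(A)$. Moreover, for every $j$,
$$g_j(y-a_j)=g_j(w)-\langle a_i-a_j,\mu_j\rangle\le g_j(w),$$
with equality for $j=i$. Thus $i$ is the least index maximizing $j\mapsto g_j(y-a_j)$, and it is determined by $y$. The sets $D_i+a_i$ are therefore pairwise disjoint subsets of $W^s_E(A)$, of total volume $|D|$. ∎

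**Remark 3.1.** If $E$ is convex, Theorem 3.1 shows that, for every cone, a problem with one outcome minimizes $|W_E(A)|$ among problems bounded below. This covers weak $\varepsilon$-efficiency, where $E=\varepsilon+K$ with $\varepsilon\in K\setminus\{0\}$.

For a positive integer $r$ put
$$M(m,r)=\max\Big\{\frac{m!}{m_1!\cdots m_r!}\ \Big|\ m_i\in\mathbb Z_+,\ m_1+\dots+m_r=m\Big\},$$
and put $M(m,\infty)=m!$. These numbers are nondecreasing in $m$. Moreover $M(m,r)\le r^m$, and $M(m,r)=m!$ for $r\ge m$.

**Lemma 3.1.** *Let a set $J$ of $k\ge1$ indices be partitioned into classes $J_1,\dots,J_q$ of sizes $k_1,\dots,k_q$. In $(0,\infty)^J$ define*
$$\Pi=\Big\{t\ \Big|\ \sum_{j\in J_i}t_j<1\text{ for all }i\Big\},\qquad\Delta=\Big\{t\ \Big|\ \sum_{j\in J}t_j<1\Big\}.$$
*Let $H\subset(0,\infty)^J$ be a Borel set such that $t\in H$ and $0<t'\le t$ coordinatewise imply $t'\in H$. Then*
$$|H\cap\Pi|\le\frac{k!}{k_1!\cdots k_q!}\,|H\cap\Delta| .$$

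*Proof.* Let $U_j$, $j\in J$, be independent and uniformly distributed on $(0,1)$. Let $t'_j$ be the distance from $U_j$ to the nearest smaller number among $0$ and all the $U_l$. Define $t_j$ in the same way, using only the indices $l$ in the class of $j$. Almost surely $0<t'\le t$.

On each of the $k!$ regions where the order of the $U_j$ is fixed, $U\mapsto t'$ is a volume preserving linear bijection onto $\Delta$. So $t'$ is uniformly distributed on $\Delta$, and $|\Delta|=1/k!$. Applying this to each class shows that $t$ is uniformly distributed on $\Pi$, and $|\Pi|=1/(k_1!\cdots k_q!)$. Since $t\in H$ implies $t'\in H$, we obtain $|H\cap\Pi|/|\Pi|\le|H\cap\Delta|/|\Delta|$. ∎

**Theorem 3.2.** *Let $1\le r\le\infty$ and $E\in\mathfrak T_r(K)$. If (VP) is convex and bounded below, then*
$$|W_E(A)|\le M(m,r)\,|W^s_E(A)| .$$
*For all $m$ and $r$, the constant is best possible already for $K=\mathbb R^m_+$.*

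*Proof.* By Lemma 2.2 we may assume that $A$ is closed. Fix $\nu\in\operatorname{int}K^+$ and $R\in\mathbb R$, and let $\Omega=\{y\in A\mid\langle y,\nu\rangle\le R\}$, a compact set. We first prove that, for any $v_1,\dots,v_n\in E$,
$$|\Omega\setminus(A+E)|\le M(m,r)\,\big|\Omega\setminus(A+\operatorname{conv}\{v_1,\dots,v_n\})\big|.\tag{2}$$

Divide the indices into at most $r$ classes so that the vectors of each class have their convex hull in $E$. For $r=\infty$, use singletons. Write $Vt=\sum_jt_jv_j$ for $t\in\mathbb R^n$. Order $\mathbb R^n$ totally by comparing the vectors $(\sum_jt_j,t_1,\dots,t_n)$ lexicographically, and denote the strict order by $\succ$.

For $y\in A$, the set
$$T(y)=\{t\in\mathbb R^n_+\mid y-Vt\in A\}$$
contains $0$. It is compact, because $\langle v_j,\nu\rangle>0$ for all $j$ and $\iota_A(\nu)>-\infty$. Let $\tau(y)$ be its greatest element. The graph of $\tau$ is obtained from the closed graph of $T$ by removing a projection of the $\sigma$-compact set $\{(y,t,t')\mid t,t'\in T(y),\ t'\succ t\}$. So this graph is Borel, and hence $\tau$ is a Borel map [13, Theorem 14.12]. The sets
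$$A_J=\{y\in A\mid\operatorname{supp}\tau(y)=J\},\qquad J\subset\{1,\dots,n\},$$
thus form a Borel partition of $A$. It suffices to prove (2) with $\Omega\cap A_J$ in place of $\Omega$. This is trivial for $J=\varnothing$, since $A_\varnothing$ misses $A+\operatorname{conv}\{v_1,\dots,v_n\}$.

Let $J\neq\varnothing$, $y\in A_J$ and $a=y-V\tau(y)\in A$. We claim that
$$\tau(a+Vt)=t\quad\text{whenever }t\ge0\text{ and }\operatorname{supp}t\subset J.\tag{3}$$
Certainly $t\in T(a+Vt)$. Suppose that $t'\in T(a+Vt)$ and $t'\succ t$. Then $a-V(t'-t)\in A$, and convexity gives $a-\lambda V(t'-t)\in A$ for $0<\lambda\le1$. For small $\lambda$, the vector $\tau(y)+\lambda(t'-t)$ is nonnegative, since $\operatorname{supp}t\subset\operatorname{supp}\tau(y)$. It then belongs to $T(y)$ and exceeds $\tau(y)$. This contradiction proves (3).

By (3), $V$ is injective on $\mathbb R_+^J$. So the vectors $v_j$, $j\in J$, are linearly independent, and $J$ has at most $m$ elements. Let $Y_J$ be their span. Then
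$$A_J\cap(y+Y_J)=\{a+Vt\mid t\in(0,\infty)^J\}.\tag{4}$$
Indeed, (3) gives the inclusion $\supset$. Conversely, let $y'\in A_J\cap(y+Y_J)$ and $a'=y'-V\tau(y')$. Since $a-a'\in Y_J$, there are $t,t'\in(0,\infty)^J$ with $a+Vt=a'+Vt'$. Applying (3) to both $a$ and $a'$ gives $t=t'$. Hence $a=a'$, which proves (4).

Use $t$ as a coordinate on the set (4), and let $\Pi$ and $\Delta$ be as in Lemma 3.1 for the classes induced on $J$. We make three observations.

(a) The set $H=\{t\mid a+Vt\in\Omega\}$ satisfies the hypothesis of Lemma 3.1, because $\langle v_j,\nu\rangle>0$.

(b) If $a+Vt\notin A+E$, then $t\in\Pi$. Indeed, if a class $J_i$ has $s=\sum_{j\in J_i}t_j\ge1$, then $e=s^{-1}\sum_{j\in J_i}t_jv_j\in E$ and $Vt-e\in K$, so $Vt\in E$.

(c) If $t\in\Delta$, then $a+Vt\notin A+\operatorname{conv}\{v_1,\dots,v_n\}$. Otherwise $T(a+Vt)$ would contain a vector with coordinate sum $1$, contrary to (3).

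Lemma 3.1 now gives the required inequality on each coset of $Y_J$. Integrating over the cosets and summing over $J$ proves (2).

Take a sequence $(v_j)$ dense in $E$. The sets $A+\operatorname{conv}\{v_1,\dots,v_n\}$ increase to a free disposal set with the same closure as $A+\operatorname{conv}E=\operatorname{conv}(A+E)$. Since $|\Omega|<\infty$, Lemma 2.1 and (2) yield
$$|\Omega\setminus(A+E)|\le M(m,r)\,|\Omega\setminus\operatorname{conv}(A+E)| .$$
Let $R\to\infty$ and use (1).

For sharpness we may assume that $r\le m$. Take $A=K=\mathbb R^m_+$ and split the coordinates into blocks whose sizes $m_1,\dots,m_r$ attain $M(m,r)$. Let $E$ consist of the $y\in K$ with at least one block sum $\ge1$. Then $|K\setminus E|=1/(m_1!\cdots m_r!)$. On the other hand, $\operatorname{conv}E=\{y\in K\mid\sum_iy_i\ge1\}$, so $|K\setminus\operatorname{conv}E|=1/m!$. ∎

**Remark 3.2.** By [3, Theorem 4.1], a point $y\in W_E(A)$ is supported if $F-y$ is nearly $E$-subconvexlike, that is, if $\operatorname{cl}\operatorname{cone}(F(C)-y+E)$ is convex. For convex problems, Theorem 3.2 gives the exact worst case when this hypothesis is dropped. Its special case $A=K$, $r=\infty$ is the counterpart of the classical bound of the Hilbert–Kunz multiplicity by the Hilbert–Samuel multiplicity [14]. The partition into the sets $A_J$ adapts the idea of a mixed subdivision [15].

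The next example shows that convexity of (VP) is needed in Theorem 3.2, even for $r=1$.

**Example 3.1.** Let $K=\mathbb R^2_+$, $E=\{y\in K\mid y_1+y_2\ge1\}$ and $F(C)=\{y\in K\mid\|y\|=R\}$, with the Euclidean norm and $R\ge2$. Suppose that $y$ has polar angle in $[\pi/6,\pi/3]$ and $R\le\|y\|\le R+\frac14$. For $e\in K$ with $e_1+e_2=1$ we have $\|y-e\|^2\le\|y\|^2-\|y\|+1<R^2$. Hence $y\notin A+E$, and so $|W_E(A)|\ge\pi R/24$.

A point of $A\setminus\operatorname{conv}(A+E)$ satisfies $R\le y_1+y_2<R+1$ and $2y_1y_2<2R+1$, so $\min(y_1,y_2)<3$. Hence $|W^s_E(A)|\le6$ for every $R$.

## 4. Volume Theorem for Simplicial Cones

This section shows that, for simplicial cones, the whole weak $E$-optimal set obeys the bound of Theorem 3.1 without the convex hull. Example 2.1 with $R<\frac12$ shows that unsupported points must be counted.

**Theorem 4.1.** *Let $K$ be simplicial, let $E\in\mathfrak T_\infty(K)$, and let (VP) be bounded below. Then*
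$$|W_E(A)|\ge|K\setminus E|.\tag{5}$$
*If $0<|K\setminus E|<\infty$, equality holds if and only if $\operatorname{cl}A$ is a translate of $K$.*

*Proof.* After a linear change of coordinates and a translation of $F$, we may assume that $K=\mathbb R^m_+$ and $\inf_{a\in A}a_i=0$ for every $i$. Define
$$f_i(y_1,\dots,y_{i-1})=\inf\{a_i\mid a\in A,\ a_j<y_j\text{ for all }j<i\}\in[0,\infty].$$
Then $f_1=0$. Each $f_i$ is Borel, since its strict sublevel sets are open. For $w\in\operatorname{int}K$ define $y=\Phi(w)$ recursively by
$$y_i=w_i+f_i(y_1,\dots,y_{i-1}),\qquad i=1,\dots,m.\tag{6}$$
As $w_i>0$, after step $i$ there is an $a\in A$ with $a_j<y_j$ for all $j\le i$. Hence all the values in (6) are finite, and $y\in A$.

If the infinite values of the $f_i$ are replaced by $0$, then (6) describes a composition of $m$ Borel shears of $\mathbb R^m$. Each shear is a bijection and preserves volume by Fubini's theorem. So $\Phi$ is injective and preserves volume.

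Suppose that $y=\Phi(w)=a+e$ with $a\in A$ and $e\in\operatorname{int}E$. Since $\operatorname{int}E\subset\operatorname{int}K$, we have $a_j<y_j$ for all $j$. Thus $f_i(y_1,\dots,y_{i-1})\le a_i$, and (6) gives $w_i\ge e_i$ for all $i$. Hence $w\in\operatorname{int}E$. With $D=\operatorname{int}K\setminus\operatorname{int}E$, we have shown that
$$\Phi(D)\subset W_E(A).$$
Since $|D|=|K\setminus E|$, this proves (5).

Now assume that $|W_E(A)|=|D|\in(0,\infty)$. Then $\Phi(D)$ has full measure in $W_E(A)$. The same is true of the map $\Phi^{(i)}$ constructed after reordering the coordinates so that $i$ comes first. This map satisfies $\Phi^{(i)}_i(w)=w_i$. Changing variables by $\Phi$ and by $\Phi^{(i)}$, we obtain
$$\int_D\exp(-\Phi_i(w))\,dw=\int_{W_E(A)}\exp(-y_i)\,dy=\int_D\exp(-w_i)\,dw<\infty .$$
Since $\Phi_i(w)\ge w_i$ and $i$ is arbitrary, $\Phi(w)=w$ for almost all $w\in D$. So almost every point of $D$ belongs to $A$.

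The nonempty set $D$ contains, with each point $w$, the box $\prod_i(0,w_i]$. Therefore $0\in\operatorname{cl}A$. As $A\subset K$, it follows that $\operatorname{cl}A=K$. The converse follows from Lemma 2.2. ∎

**Remark 4.1.** Formula (6) is the lexicographic method with successive concessions $w_1,\dots,w_m$, and it does not depend on $E$. The use of triangular maps to prove volume inequalities goes back to Knothe [16].

The hypothesis $E\subset K$ cannot be omitted.

**Example 4.1.** Let $K=\mathbb R^2_+$, $E=\{y\in\mathbb R^2\mid\max(y_1,y_2)\ge1\}$ and $F(C)=\{(2,0),(0,2)\}$. Then $A+\operatorname{int}E=\{y\mid\max(y_1,y_2)>1\}\supset A$. So $W_E(A)=\varnothing$, although $|K\setminus E|=1$.

## 5. Characterization of Simplicial Cones

We now prove that no other cone satisfies (5) for all $E$. We use Yudin's theorem [17, Chapter 3]: a closed convex pointed solid cone makes $\mathbb R^m$ a vector lattice if and only if it is simplicial.

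**Theorem 5.1.** *The following statements are equivalent.*

(i) *$K$ is simplicial.*

(ii) *Inequality (5) holds for every $E\in\mathfrak T_\infty(K)$ and every problem that is bounded below.*

(iii) *Inequality (5) holds whenever $F(C)$ is a line segment and $E\in\mathfrak T_\infty(K)$ is a finite union of closed convex sets with $K\setminus E$ bounded.*

*Proof.* Theorem 4.1 gives (i) ⇒ (ii). A segment is bounded below because $K$ is solid, so (ii) ⇒ (iii). Assume that $K$ is not simplicial. We construct a counterexample to (iii).

*Step 1. Choice of a direction and of two functionals.* By Yudin's theorem and translation, some pair $\{0,v\}$ has no supremum. Then $v\notin K\cup(-K)$, so $\langle v,\cdot\rangle$ takes both signs on the convex set $\operatorname{int}K^+$. Choose $\nu\in\operatorname{int}K^+$ with $\langle v,\nu\rangle=0$.

The function
$$g(y)=\min\{\langle p,\nu\rangle\mid p\in K\cap(y+K)\}$$
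is finite and sublinear, and $L=g(v)>0$ because $v\notin-K$. Let $p$ attain $g(v)$. Since $p$ is not a supremum of $\{0,v\}$, there is $p'\in K\cap(v+K)$ such that
$$u=p'-p\notin K.$$

By the Hahn–Banach theorem there is $\mu$ with $\langle\cdot,\mu\rangle\le g$ and $\langle v,\mu\rangle=L$. We have $g=0$ on $-K$ and $g\le\langle\cdot,\nu\rangle$ on $K$. Hence
$$\mu\in K^+,\qquad\nu-\mu\in K^+.\tag{7}$$
Put
$$H=\{y\mid\langle y,\nu\rangle<1\},\qquad \omega=|K\cap H|,\qquad A_t=[0,t]v+K\quad(t>0).$$
The half-space $H$ is invariant under translations along $v$.

*Step 2. The volume of $A_t\cap H$.* Each line $\ell$ parallel to $v$ that meets $K\cap H$ meets it in a bounded interval. Let $d(\ell)$ be its length in units of $v$. Normalize the measure on the lines parallel to $v$ so that $\omega=\int d(\ell)\,d\ell$, and let $\beta<\infty$ be the measure of the set of lines that meet $K\cap H$. Then
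$$|A_t\cap H|=\omega+\beta t .\tag{8}$$
Almost all these lines have $d(\ell)>0$, because $K\cap H$ is convex and solid. By dominated convergence, as $t\downarrow0$,
$$2\omega-|K\cap(tv+K)\cap H|=\big|(K\cup(tv+K))\cap H\big|=\omega+\int\min\{t,d(\ell)\}\,d\ell=\omega+\beta t+o(t).\tag{9}$$

We claim that
$$\beta<mL\omega.\tag{10}$$
Since $u\notin K$, there are $\varepsilon>0$ and an open ball $B\subset K$ near the origin such that $(B+\varepsilon u)\cap K=\varnothing$ and $B+[0,\varepsilon]u\subset\frac12H$. Let $t=\varepsilon/n$, where $n$ is a positive integer. For each $y\in B$ there is $j\in\{1,\dots,n\}$ with $y+(j-1)tu\in K$ and $y+jtu\notin K$. So $B$ is covered by $n$ translates of
$$G_t=\big((tu+K)\setminus K\big)\cap\tfrac12H .$$
Thus $|G_t|\ge\delta t$, where $\delta=|B|/\varepsilon>0$.

The set $K\cap(tv+K)$ contains $tp+K$ and $tp'+K$. For $tL\le\frac12$, its intersection with $H$ therefore contains the disjoint sets $(tp+K)\cap H$ and $tp+G_t$. Hence
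$$|K\cap(tv+K)\cap H|\ge(1-tL)^m\omega+\delta t .$$
Substituting this in (9) and letting $n\to\infty$ gives $\beta\le mL\omega-\delta$. This proves (10).

*Step 3. A staircase improvement set.* For an integer $N\ge3$ and $s\in[0,1)$ define
$$E_s=\big\{y\in K\ \big|\ \lfloor N\langle y,\mu\rangle+s\rfloor+\lfloor N\langle y,\nu-\mu\rangle-s\rfloor\ge N-1\big\}.$$
By (7), $E_s$ is free disposal and is the union of the closed convex sets
$$\{y\in K\mid N\langle y,\mu\rangle+s\ge j,\ \ N\langle y,\nu-\mu\rangle-s\ge N-1-j\},\qquad j=0,\dots,N.$$
Let $\operatorname{fr}$ denote the fractional part, and put $\theta(y)=N\langle y,\nu\rangle-N+1$. The identity $\lfloor\alpha\rfloor+\lfloor\sigma-\alpha\rfloor=\lfloor\sigma-\operatorname{fr}(\alpha)\rfloor$ gives
$$E_s=\{y\in K\mid\operatorname{fr}(N\langle y,\mu\rangle+s)\le\theta(y)\}.\tag{11}$$
In particular, $0\notin E_s$ and $K\setminus H\subset E_s$. So $E_s$ is an improvement set of the kind described in (iii).

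The set $A_t+E_s=[0,t]v+E_s$ lies in $A_t$ and contains $A_t\setminus H$, $E_s$ and $tv+E_s$. By (1) and (8),
$$|W_{E_s}(A_t)|\le\omega+\beta t-|E_s\cap H|-\gamma(s)=|K\setminus E_s|+\beta t-\gamma(s),\tag{12}$$
where
$$\gamma(s)=\big|\{y\in E_s\cap H\mid y+tv\notin E_s\}\big|.$$

Take $t=1/(LN^2)$. Adding $tv$ to $y$ increases $N\langle y,\mu\rangle$ by $1/N$ and leaves $\theta(y)$ unchanged. Let $y\in K$ satisfy $1/N\le\theta(y)<1-1/N$. By (11), we have $y\in E_s\cap H$ and $y+tv\notin E_s$ whenever
$$\operatorname{fr}(N\langle y,\mu\rangle+s)\in\big(\theta(y)-\tfrac1N,\ \theta(y)\big].$$
This holds for a set of $s$ of measure $1/N$. The points $y$ just considered fill a set of volume
$$\omega\big[(1-N^{-2})^m-(1-N^{-1}+N^{-2})^m\big]=\frac{m\omega+o(1)}N\qquad(N\to\infty).$$
Fubini's theorem yields
$$\int_0^1\gamma(s)\,ds\ge\frac{m\omega+o(1)}{N^2}=(mL\omega+o(1))\,t .$$
By (10), for large $N$ there is an $s$ with $\gamma(s)>\beta t$. Then (12) gives $|W_{E_s}(A_t)|<|K\setminus E_s|$. So (iii) fails for $F(C)=[0,t]v$. ∎

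**Remark 5.1.** In particular, (5) fails for some $E$ for the Lorentz cone in every dimension $m\ge3$, and for the cone of positive semidefinite matrices of every order $n\ge2$. By Theorem 3.1, such an $E$ is necessarily nonconvex.

## 6. Volume Theorem for General Cones

This section measures how badly (5) can fail. For $1\le r\le\infty$, let $c(m,r)$ be the largest constant such that
$$|W_E(A)|\ge c(m,r)\,|K\setminus E|$$
for all cones $K\subset\mathbb R^m$ as in Section 2, all $E\in\mathfrak T_r(K)$ and all problems that are bounded below. We write $\mathrm e$ for the base of the natural logarithm.

**Theorem 6.1.** *For $1\le r\le\infty$ we have $c(m,r)\ge1/M(m,r)\ge1/m!$. For $1\le r\le m$,*
$$r^{-m}\le c(m,r)\le(\mathrm em)^r\,r^{-m},\tag{13}$$
*and the upper bound is given by a linear problem with a polyhedral ordering cone. Consequently, as $m\to\infty$,*

(i) *$r\,c(m,r)^{1/m}\to1$ whenever $r=o(m/\log m)$, in particular for fixed $r$;*

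(ii) *$c(m,\infty)=m^{-m+o(m)}$, and more precisely*
$$\frac{\mathrm e+o(1)}m\le c(m,\infty)^{1/m}\le\frac{(\mathrm e+o(1))\log m}{m}.$$

*Proof.* Apply Theorem 3.1 to the given problem and Theorem 3.2 to a problem with one outcome. This gives
$$|W_E(A)|\ge|W_E^s(A)|\ge|K\setminus\operatorname{conv}E|\ge\frac{|K\setminus E|}{M(m,r)},$$
which proves the lower bounds.

For the upper bound let $n=m-r$. Write the points of $\mathbb R^m$ as $(h,z)\in\mathbb R^r\times\mathbb R^n$, and put $\Sigma h=h_1+\dots+h_r$. Define
$$K=\{(h,z)\mid h\ge0,\ 0\le z_j\le\Sigma h\text{ for all }j\},$$
$$E=\{(h,z)\in K\mid\max_ih_i\ge1\},\qquad F(C)=\{(b,0)\mid b\ge0,\ \Sigma b=r-1\}.$$
The cone $K$ is polyhedral, pointed and solid, and $E\in\mathfrak T_r(K)$. The outcome set is a simplex, so the problem can be taken to be linear. Its upper image is
$$A=\{(h,z)\mid h\ge0,\ \Sigma h\ge r-1,\ 0\le z_j\le\Sigma h-r+1\text{ for all }j\}.$$

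We claim that
$$A+E=\{(h,z)\in A\mid\Sigma h\ge r\}.\tag{14}$$
The inclusion $\subset$ is clear. Conversely, let $(h,z)\in A$ and $\Sigma h\ge r$. Then $h_i\ge1$ for some $i$. Since $\Sigma h-1\ge r-1$, we can choose $b$ with $0\le b\le h$, $b_i\le h_i-1$ and $\Sigma b=r-1$. Now $(b,0)\in F(C)$ and $(h-b,z)\in E$, which proves (14).

The image of Lebesgue measure on $\mathbb R^r_+$ under $\Sigma$ has density $\sigma^{r-1}/(r-1)!$. So (1) and (14) give
$$|W_E(A)|=\int_0^1\frac{(r-1+t)^{r-1}}{(r-1)!}\,t^n\,dt\le\frac{r^{r-1}}{(r-1)!}\le \mathrm e^r.\tag{15}$$
By the arithmetic-geometric mean inequality,
$$|K\setminus E|=\int_{[0,1)^r}(\Sigma h)^n\,dh\ge r^n\prod_{i=1}^r\int_0^1h_i^{n/r}\,dh_i=r^n\Big(\frac rm\Big)^r=\frac{r^m}{m^r}.\tag{16}$$
Dividing (15) by (16) completes the proof of (13).

Statement (i) follows from (13), because $(\mathrm em)^{r/m}\to1$. The lower bound in (ii) follows from $c(m,\infty)\ge1/m!$ and Stirling's formula. For the upper bound, use $c(m,\infty)\le c(m,r)$ with $r=\lceil m/\log m\rceil$, for which $(\mathrm em)^{r/m}\to \mathrm e$. ∎

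**Remark 6.1.** The set (14) is convex. Hence, in this example, $F-y$ is nearly $E$-subconvexlike for every $y$, and $W_E(A)=W^s_E(A)$. The convexity hypothesis of [3] therefore does not prevent the loss described in Theorem 6.1.

In dimension three the construction gives an explicit counterexample to (5).

**Example 6.1.** Let
$$K=\{y\in\mathbb R^3_+\mid y_3\le y_1+y_2\},\qquad E=\{y\in K\mid\max(y_1,y_2)\ge1\},$$
and let $F(x)=\{(x,1-x,0)\}$ on $C=[0,1]$. The integrals in (15) and (16) give
$$|W_E(A)|=\int_0^1(1+t)\,t\,dt=\frac56<1=|K\setminus E| .$$

## 7. Concluding Remarks

Among problems that are bounded below, one with a single outcome has the weak $E$-optimal set of least volume for every improvement set $E\subset K$ exactly when $K$ is simplicial. For convex $E$ this holds for every cone. For nonconvex $E\subset K$ and convex problems, the share found by linear scalarization is at least $1/M(m,r)$ when $E$ is a union of $r$ convex sets, and at least $1/m!$ in all cases.

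We have determined $\log c(m,\infty)$ asymptotically, but our bounds for $c(m,\infty)^{1/m}$ still differ by a factor $\log m$. We also do not know the best constant for any individual nonsimplicial cone, including the three-dimensional Lorentz cone.

## References

1. M. Chicco, F. Mignanego, L. Pusillo and S. Tijs, Vector optimization problems via improvement sets, *J. Optim. Theory Appl.*, **150** (2011), 516-529.
2. C. Gutiérrez, B. Jiménez and V. Novo, Improvement sets and vector optimization, *Eur. J. Oper. Res.*, **223** (2012), 304-311.
3. K. Q. Zhao, X. M. Yang and J. W. Peng, Weak E-optimal solution in vector optimization, *Taiwanese J. Math.*, **17** (2013), 1287-1302.
4. C. Gutiérrez, Optimality conditions for weak solutions of vector optimization problems through quasi interiors and improvement sets, *J. Nonlinear Convex Anal.*, **20** (2019).
5. *Existence of optimal points with respect to improvement sets without compactness assumptions*, preprint, arXiv:2612.31950, 2026.
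6. C. Bazgan, S. Ruzika, C. Thielen and D. Vanderpooten, The power of the weighted sum scalarization for approximating multiobjective optimization problems, arXiv:1908.01181.
7. A. Khovanskii and V. Timorin, On the theory of coconvex bodies, *Discrete Comput. Geom.*, **52** (2014), 806-823.
8. R. Schneider, A Brunn–Minkowski theory for coconvex sets of finite volume, *Adv. Math.*, **332** (2018), 199-234.
9. K. Kaveh and A. Khovanskii, Convex bodies and multiplicities of ideals, *Proc. Steklov Inst. Math.*, **286** (2014), 268-284.
10. J.-P. Serre, *Local Algebra*, Springer-Verlag, Berlin, 2000.
11. P. Klein, L. Ma, P. H. Quy, I. Smirnov and Y. Yao, Lech's inequality, the Stückrad–Vogel conjecture, and uniform behavior of Koszul homology, arXiv:1808.01051.
12. N. Epstein and J. Validashti, Hilbert–Kunz multiplicity of products of ideals, arXiv:1601.00014.
13. A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.
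14. C. Huneke, Hilbert–Kunz multiplicity and the F-signature, in: *Commutative Algebra* (I. Peeva, ed.), Springer, New York, 2013, 485-525.
15. B. Huber and B. Sturmfels, A polyhedral method for solving sparse polynomial systems, *Math. Comp.*, **64** (1995), 1541-1555.
16. H. Knothe, Contributions to the theory of convex bodies, *Michigan Math. J.*, **4** (1957), 39-52.
17. C. D. Aliprantis and R. Tourky, *Cones and Duality*, Graduate Studies in Mathematics, 84, American Mathematical Society, Providence, 2007.
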